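# ON THE DIMENSION DEPENDENCE OF AN INERTIAL PROXIMAL ALGORITHM WITH A FAST TIME SCALE: A DOUBLY EXPONENTIAL LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the price of a fast time scale $(\beta_k)$ in the inertial proximal algorithm with Hessian-driven damping and Tikhonov regularization of Bagy, Chbani and Riahi. Let $\alpha$ be the viscous damping and $\sqrt s\le1$ the step, let $1\le\beta_k\le\beta_{k+1}\le\ell\beta_k$ with $1<\ell\le+\infty$, and put $Q=\min\{\ell-1,1\}/(\alpha\sqrt s)$. For $C^1$ convex functions on $\mathbb R^n$, $n\ge2$, that attain their minimum, we show that the iterates are bounded and the values converge as $\mathcal O(1/\beta_{k-1})$, whatever $Q$ is. Relative to the size of the initial data, the best constant $\mathcal A_n$ in these estimates satisfies
$$(Q/\Lambda)^{n/2}\le\ln\mathcal A_n\le(\Lambda Q)^{n/2}\ln^2(2/s)\qquad\text{for }Q\ge\Lambda,$$
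where $\Lambda$ depends only on the damping and regularization coefficients. For large $Q$, the worst overshoot is thus doubly exponential in the dimension.

**Keywords.** Convex optimization; Dimension dependence; Inertial proximal algorithm; Tikhonov regularization; Time scaling.

**2020 Mathematics Subject Classification.** 65K05, 90C25, 52A23.

## 1. INTRODUCTION

Throughout, $\mathbb R^n$, $n\ge2$, carries its Euclidean structure, and $\mathbb B$ is its closed unit ball. We consider the problem
$$\min\{f(x):x\in\mathbb R^n\}\tag{1.1}$$
under the hypothesis
$$f\text{ is convex and }C^1,\qquad S:=\operatorname{argmin}f\neq\emptyset.\tag{$\mathbf H_f$}$$
The element of least norm of $S$ is denoted by $x^*$.

In the proximal point algorithm $x_{k+1}=\operatorname{prox}_{\lambda_kf}(x_k)$, long steps are harmless. Güler [1] obtained the rate $\mathcal O(1/\sum_{j<k}\lambda_j)$ for arbitrary steps, with a constant that does not involve the dimension. Inertial versions go back to Alvarez [2] and to Alvarez and Attouch [3]. Attouch, Chbani and Riahi [4] accelerated such methods by a growing time scale $\beta_k$; see [5] for Hessian-driven damping. Their Lyapunov analysis requires an upper bound on the growth of $\beta_k$. This requirement is relaxed, but not removed, in [6].

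Bagy, Chbani and Riahi [7] added a Tikhonov term in order to select $x^*$. They discretized the system
$$\ddot x+\alpha\dot x+\delta\tfrac{d}{dt}\nabla f(x)+\beta(t)\nabla f(x)+cx=0$$
implicitly with step $\sqrt s$. With $d=(1+\alpha\sqrt s+sc)^{-1}$ and $\lambda_k=d(\delta\sqrt s+s\beta_k)$, their algorithm reads, for $k\ge1$,
$$x_{k+1}=\operatorname{prox}_{\lambda_kf}\Big(x_k+d\big(x_k-x_{k-1}+\delta\sqrt s\,\nabla f(x_k)\big)-dsc\,x_k\Big).\tag{IPATTH}$$
They work in a Hilbert space, with $c\ge\alpha^2$ and regularly growing $\beta_k$. They prove $f(x_k)-\min f=\mathcal O(1/\beta_k)$ provided that
$$\lim_{k\to\infty}\beta_{k+1}/\beta_k<1+\alpha\sqrt s,\tag{1.2}$$
and strong convergence to $x^*$ when this limit is $1$. For the corresponding method without inertia, the rate holds for any finite limit ratio [8].

Since the rate is $1/\beta_k$, one would like $\beta_k$ to grow much faster than (1.2) allows. We ask what this costs. Two kinds of related results are known. For Nesterov's flow, subcritical damping can destroy convergence of the trajectories [9, 10]. For accelerated gradient methods with constant parameters, transient growth is of the order of the square root of the condition number [11]. Neither tells how the constant in front of $1/\beta_k$ behaves beyond (1.2).

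**Our contribution.** Fix $\alpha,c>0$ and $\delta\ge0$. For $0<s\le1$ and $1<\ell\le+\infty$, consider all time scales with
$$1\le\beta_k\le\beta_{k+1}\le\ell\beta_k\qquad(k\ge0).\tag{$\mathbf H_\ell$}$$
The value $\ell=+\infty$ imposes no growth restriction. We measure the initial data by
$$R^2=\beta_0\big(f(x_1)-\min f\big)+\frac{\|x_1-x_0\|^2}{2s}+\frac c2\big(\|x_1\|^2+\|x^*\|^2\big)+\delta^2\|\nabla f(x_1)\|^2 .$$
Let $\mathcal A_n(s,\ell)$ be the least constant such that
$$\|x_k-x^*\|^2+\beta_{k-1}\big(f(x_k)-\min f\big)\le\mathcal A_n(s,\ell)\,R^2\qquad(k\ge1)\tag{1.3}$$
for every run of (IPATTH) on $\mathbb R^n$ under $(\mathbf H_f)$ and $(\mathbf H_\ell)$. Put
$$\tau=\min\{\ell-1,1\},\qquad Q=\frac{\tau}{\alpha\sqrt s}.$$
For a geometric time scale of ratio $\ell\le2$, condition (1.2) says exactly that $Q<1$.

**Theorem 1.1.** *There is $\Lambda=\Lambda(\alpha,c,\delta)\ge1$ such that, for all $n\ge2$, $0<s\le1$ and $1<\ell\le+\infty$:*

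i) $\ln\mathcal A_n(s,\ell)\le\big(\Lambda\max\{Q,1\}\big)^{n/2}\ln^2(2/s)$;

ii) *if $Q\ge\Lambda$, then* $\ln\mathcal A_n(s,\ell)\ge(Q/\Lambda)^{n/2}$.

*The lower bound holds for each of the two terms in (1.3) separately, with a geometric time scale and a $C^\infty$ convex function whose gradient is $1$-Lipschitz.*

So arbitrarily fast rates hold in every finite dimension, uniformly in $f$, but their constant is doubly exponential in $n$. In the plane, for fixed $\ell$, it is already $\exp(s^{-1/2+o(1)})$ as $s\to0$. Our $\Lambda$ is large and has not been optimized. We give no lower bound for $Q<\Lambda$, and we do not claim that the factor $\ln^2(2/s)$ is optimal.

The following informal picture guides the proofs. A point at depth $D$ in a half-space where $f>0$ is expelled, as $\beta_k$ grows, at a speed of about $\tau D$ per step. Friction then lets it travel a distance of about $QD$. To keep gaining energy, the iterates must therefore keep cutting caps of relative depth $1/Q$ from a shrinking convex cone. There is room for about $Q^{n/2}$ such cuts.

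Several ideas are borrowed. Energy gain at moving walls is Fermi's mechanism [12]. Controlling a trajectory by a monotone functional of nested convex sets goes back to Manselli and Pucci [13]. Exponents of half the dimension are classical in polyhedral approximation [14, 15], with an affine-invariant form in [16].

Section 2 shows that energy growth forces the iterates away from certain sublevel sets. Section 3 counts these events and proves the upper bound. Section 4 constructs the extremal example, and Section 5 treats particular cases.

## 2. ESTIMATION OF THE ENERGY SEQUENCE

In Sections 2 and 3 we assume $(\mathbf H_f)$ and $(\mathbf H_\ell)$, and we normalize $\min f=0$. The letter $\Lambda$ denotes constants depending only on $(\alpha,c,\delta)$, and $C$ denotes absolute constants. They may change from line to line unless they carry a subscript. The support function of a set $D$ is $\sigma_D$.

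Put $h=\sqrt s$ and, for $k\ge1$,
$$v_k=\frac{x_k-x_{k-1}}h,\quad u_k=\beta_{k-1}\nabla f(x_k),\quad q_k=v_k+\delta\nabla f(x_k),\quad F_k=\beta_{k-1}f(x_k).$$
Then (IPATTH) is equivalent to
$$q_{k+1}-q_k=-h\,(\alpha v_{k+1}+u_{k+1}+cx_{k+1}).\tag{2.1}$$
Define the energy, and the energy injected at step $k$, by
$$E_k=F_k+\tfrac12\|v_k\|^2+\tfrac c2\|x_k\|^2,\qquad I_k=F_{k+1}+\langle u_{k+1},x_k-x_{k+1}\rangle-F_k .$$

**Lemma 2.1.** *For all $k\ge1$ and $z\in\mathbb R^n$,*
$$E_{k+1}-E_k+\alpha h\|v_{k+1}\|^2\le I_k\le\Big(\frac{\beta_k}{\beta_{k-1}}-1\Big)F_k,\tag{2.2}$$
$$I_k\le\tau\Big(\beta_kf(z)+\max_{j\in\{k,k+1\}}\langle u_j,x_k-z\rangle\Big).\tag{2.3}$$
*In particular, $E_k/\beta_{k-1}$ is nonincreasing.*

*Proof.* Take the inner product of (2.1) with $v_{k+1}$. The term containing $\delta$ is nonnegative because $\nabla f$ is monotone. Applying $\langle a-b,a\rangle\ge\frac12\|a\|^2-\frac12\|b\|^2$ to the velocities and to the positions gives the first inequality of (2.2).

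By convexity, $F_{k+1}+\langle u_{k+1},z-x_{k+1}\rangle\le\beta_kf(z)$. With $z=x_k$ this gives the second inequality of (2.2). With general $z$ it gives (2.3) when $\tau=1$. When $\tau<1$, use instead $I_k\le\tau F_k$ and $F_k\le\beta_{k-1}f(z)+\langle u_k,x_k-z\rangle$. The last assertion follows from (2.2) and $F_k\le E_k$. □

**Lemma 2.2.** *Let $r\ge R$ and suppose that $E_j\le r^2$ for $1\le j\le b$. Then:*

i) $\|x_j\|+\|v_j\|+\|q_j\|\le\Lambda r$ *for $1\le j\le b$, and* $h\|u_j\|\le\Lambda r$ *for $2\le j\le b$;*

ii) $E_{b+1}\le\Lambda r^2/h^2$;

iii) *for $2\le a\le b$ and $z\in\mathbb R^n$,*
$$h\sum_{j=a}^b\langle u_j+cx_j,x_j-z\rangle\le\Lambda(r+\|z\|)\Big(r+h\sum_{j=a}^b\|v_j\|\Big).$$

*Proof.* i) The bounds on $x_j$, $v_j$ and $q_1$ are immediate, and $q_j=v_j$ if $\delta=0$. If $\delta>0$, substitute $u_{j+1}=\beta_j(q_{j+1}-v_{j+1})/\delta$ in (2.1). This shows that $q_{j+1}$ is a convex combination of $q_j$ and
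$$v_{j+1}-\frac{\delta}{\beta_j}(\alpha v_{j+1}+cx_{j+1}).$$
As $\beta_j\ge1$, the bound on $q_j$ follows. Then (2.1) bounds $hu_j$.

ii) We have $x_{b+1}=\operatorname{prox}_{\lambda_bf}(y)$ with $y=x_b+dhq_b-dscx_b$, and $\|y-x^*\|\le\Lambda r$. Comparison with $x^*$ in the definition of the proximal point gives
$$\lambda_bf(x_{b+1})+\tfrac12\|x_{b+1}-y\|^2\le\Lambda r^2 .$$
Since $\lambda_b\ge dh^2\beta_b$, this bounds the three terms of $E_{b+1}$.

iii) By (2.1) and summation by parts, the left-hand side equals
$$\langle q_{a-1},x_{a-1}-z\rangle-\langle q_b,x_b-z\rangle+h\sum_{j=a}^b\langle q_{j-1}-\alpha(x_j-z),v_j\rangle .$$
Now apply i). □

The next estimate says that a new energy record must be preceded by an excursion away from a sublevel set. The excursion may be measured in any gauge adapted to that set, which is what will give the sharp exponent.

**Theorem 2.1.** *There are $\Lambda_0\ge1$ and $\Lambda_1\ge10^5$ such that the following holds with $\varepsilon=1/(\Lambda_1\max\{Q,1\})$. Let $2\le a_0<b$ and $r\ge2R>0$ satisfy*
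$$r^2=E_b=\max_{j\le b}E_j,\qquad E_{a_0}\le r^2/4,$$
*and put*
$$D=\frac\varepsilon r\,\{x:\beta_{b-1}f(x^*+x)\le r^2\}.$$
*Let $K\subset(D\cap\Lambda_0\mathbb B)+h\mathbb B$ be compact and convex, and let $z\in K$. Then, for some $k\in[a_0,b]$, the point $y=(x_k-x^*)/r$ satisfies*
$$\|y\|\le\Lambda_0,\qquad y\notin D+\varepsilon(K-z+h\mathbb B).$$

*Proof.* Choose $\Lambda_0$ by Lemma 2.2 so that $\|x_k-x^*\|\le\Lambda_0r$ for all $1\le k\le b$. For a constant $T\ge1$, let $m=\lceil T/h\rceil$ and $a=\max\{a_0,b-m\}$. We first show that, if $T=T(\alpha,c,\delta)$ is large enough, then
$$\sum_{k=a}^{b-1}I_k^+\ge\frac{r^2}4 .\tag{2.4}$$

If $a=a_0$, this follows from (2.2). Suppose that $a=b-m$ and that (2.4) fails. By (2.2), we have $E_j\ge\frac34r^2$ for $a\le j\le b$, and $\alpha h\sum_{j=a+1}^b\|v_j\|^2\le r^2/4$. Moreover, for these $j$,
$$\langle u_j+cx_j,x_j-x^*\rangle\ge F_j+\tfrac c2\|x_j\|^2-\tfrac c2\|x^*\|^2\ge\tfrac12r^2-\tfrac12\|v_j\|^2 .$$
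Sum over $a<j\le b$, and use Lemma 2.2 iii) and the Cauchy–Schwarz inequality. We obtain $hm\le\Lambda(1+\sqrt{hm})$, which is false for large $T$. This proves (2.4), and $T$ is now fixed.

Put $\Gamma=K-z+h\mathbb B$, so that $\sigma_\Gamma\ge0$. By convexity and $f(x^*)=0$,
$$\beta_kf(x^*+re)\le\varepsilon r^2\qquad(e\in D,\ k\le b-1).\tag{2.5}$$
The gradient inequality then gives $r\sigma_D(u_j)\le\varepsilon r^2+\langle u_j,x_j-x^*\rangle$ for $a\le j\le b$. Since $\Gamma\subset D-z+2h\mathbb B$ and $h\|u_j\|\le\Lambda r$,
$$r\sigma_\Gamma(u_j)\le\Lambda r^2+\langle u_j,x_j-x^*-rz\rangle .$$
We have $h(b-a+1)\le T+2$ and $\|z\|\le\Lambda_0+1$. Hence Lemma 2.2 gives
$$\sum_{j=a}^br\sigma_\Gamma(u_j)\le\Lambda r^2/h.\tag{2.6}$$

Suppose the conclusion is false. For each $k\in[a,b-1]$, there is then $e_k\in D$ with $x_k-x^*-re_k\in\varepsilon r\Gamma$. Apply (2.3) at the point $x^*+re_k$ and use (2.5):
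$$I_k^+\le\tau\varepsilon\big(r^2+r\sigma_\Gamma(u_k)+r\sigma_\Gamma(u_{k+1})\big).$$
By (2.6), the sum of these terms is at most $\Lambda\tau\varepsilon r^2/h=\Lambda\alpha Q\varepsilon r^2$. This contradicts (2.4) when $\Lambda_1$ is large. □

## 3. THE UPPER BOUND FOR (IPATTH)

We count the possible excursions, first in the Euclidean norm and then in a general gauge.

**Lemma 3.1.** *Let $0<\varepsilon\le1$, and let $y_i,w_i\in\mathbb B$, $1\le i\le N$, satisfy $\langle w_i,y_i\rangle\ge\varepsilon$ and $\langle w_i,y_j\rangle\le\varepsilon^3/40$ for $i<j$. Then $N\le C^n\varepsilon^{-n/2}$.*

*Proof.* All the vectors have norm at least $\varepsilon$. After normalizing, we may suppose that they are unit vectors with $\langle w_i,y_i\rangle\ge\varepsilon$ and $\langle w_i,y_j\rangle\le\varepsilon/40$ for $i<j$. The convex sets
$$P_i=\{x:\langle w_j,x\rangle\le\varepsilon/8\ \text{ for all }j<i\},\qquad1\le i\le N+1,$$
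decrease and contain $0$. For $i\le N$, the set $P_i$ contains the segment $[0,5y_i]$.

Write $y_i=\xi e+\zeta w_i$, where $e\perp w_i$ is a unit vector, $\xi\ge0$ and $\zeta\ge\varepsilon$. Consider the points
$$x=ae+bw_i+x',\qquad a\in[1,2],\quad b\in[3,4],\quad x'\perp e,w_i,\quad\|x'\|^2\le\varepsilon/2 .$$
They lie in $5\mathbb B$, and $\langle x,y_i\rangle\ge a(\xi+\zeta)+\zeta\ge a+\varepsilon$. Therefore
$$\operatorname{dist}(x,P_i)^2\le\|x\|^2-\langle x,y_i\rangle^2\le b^2-\tfrac32\varepsilon,\qquad\operatorname{dist}(x,P_{i+1})^2\ge(b-\varepsilon/8)^2\ge b^2-\varepsilon .$$
Thus $\int_{5\mathbb B}\operatorname{dist}(x,P_i)^2dx$ increases at each step by at least $(\varepsilon/2)^{n/2}\omega_{n-2}$, where $\omega_p$ is the volume of the unit ball of $\mathbb R^p$ and $\omega_0=1$. This integral never exceeds $5^{n+2}\omega_n$, and $\omega_n/\omega_{n-2}=2\pi/n$. □

We use Milman's ellipsoid theorem [17], in its nonsymmetric form [18]: *for every convex body $K\subset\mathbb R^n$ with centroid $0$, there is an ellipsoid $\mathcal E$ centered at $0$ such that $K$ is covered by $C^n$ translates of $\mathcal E$, and the polar $K^\circ$ by $C^n$ translates of $\mathcal E^\circ$.* We also use the classical inclusion $-K\subset nK$ for such bodies.

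**Lemma 3.2.** *Let $K\subset K'$ be convex bodies in $\mathbb R^n$ with $\operatorname{vol}K'\le2^n\operatorname{vol}K$. Let $z$ be the centroid of $K$, and let $0<\varepsilon\le10^{-5}$. Suppose that $y_i\in K'$ and $w_i\in(K-z)^\circ$, $1\le i\le N$, satisfy*
$$\langle w_i,y_i\rangle=\varepsilon,\qquad\langle w_i,y_j\rangle\le\varepsilon^4\quad(i<j).$$
*Then $N\le C^n\varepsilon^{-n/2}$.*

*Proof.* After a linear change of variables, and the dual change for the $w_i$, we may suppose that the Milman ellipsoid of $K-z$ is $\mathbb B$.

Take a maximal family of disjoint sets $a+K$ with $a\in K'$. They lie in $2K'$, so there are at most $4^n$ of them. By maximality, the corresponding sets $a+K-K$ cover $K'$. Each of these is covered by $C^{2n}$ translates of $2\mathbb B$. We can therefore divide the indices into $C^n$ classes such that, within a class:

- the $y_i$ lie in one translate of $K-K$, and $y_i=\bar y+y_i'$ with $\|y_i'\|\le2$;
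- $w_i=\bar w+w_i'$ with $\|w_i'\|\le2$, where $\bar w$ is one of the $w_i$.

The form $\langle\bar w,\cdot\rangle$ varies by at most $n+1$ on $K$, hence by at most $2n+2$ on $K-K$. After splitting each class into $2n+3$ parts, we may suppose that the numbers $t_i=\langle\bar w,y_i\rangle$ lie in one interval $[t,t+1]$.

Within such a part,
$$\langle w_i,y_j\rangle=\varepsilon+t_j-t_i+\langle w_i',y_j'-y_i'\rangle=\langle\hat w_i,\hat y_j\rangle,$$
where
$$\hat y_j=(y_j',\,t_j-t,\,1),\qquad\hat w_i=\big(w_i',\,1,\,\varepsilon-(t_i-t)-\langle w_i',y_i'\rangle\big).$$
These vectors of $\mathbb R^{n+2}$ satisfy $\|\hat y_j\|\le3$ and $\|\hat w_i\|\le7$.

Project the $\hat y_j$ orthogonally onto the span of the $\hat w_i$. Then project the $\hat w_i$ onto the span $V$ of the resulting vectors. The inner products are unchanged, and the norms do not increase. Both families now span $V$, so $\dim V$ is the rank of the matrix $(\langle w_i,y_j\rangle)$, which is at most $n$. Divide the two families by $3$ and $7$ respectively. Since $\varepsilon^4/21\le(\varepsilon/21)^3/40$, Lemma 3.1 applies with $\varepsilon/21$ and bounds the size of each part. □

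**Theorem 3.1.** *Under $(\mathbf H_f)$ and $(\mathbf H_\ell)$, every run of (IPATTH) satisfies*
$$\sup_kE_k\le\exp\Big(\big(\Lambda\max\{Q,1\}\big)^{n/2}\ln^2(2/s)\Big)R^2 .$$

*Proof.* If $R=0$, the sequence is identically zero. Let $R>0$, and let $\varepsilon$ be as in Theorem 2.1. Since $Q\le1/(\alpha h)$, we have $\varepsilon\ge h/\Lambda$. Put $\Omega=\Lambda_2h^{-7}$, with $\Lambda_2\ge2$ chosen below, and suppose that $\sup_kE_k>\Omega^{2(N+1)}R^2$.

For $0\le i\le N$, let $b_i\ge2$ be the first index with $E_{b_i}>\Omega^{2(i+1)}R^2$, and put $r_i=E_{b_i}^{1/2}$. Lemma 2.2 ii) gives $r_i\le\Lambda\Omega^{i+1}R/h$. We can thus fix $\Lambda_2$ so that
$$\frac{r_i}{r_{i-1}}\ge\frac{h\Omega}\Lambda\ge\frac{\Lambda_0}{h\varepsilon^5}.\tag{3.1}$$
In particular, $b_{i-1}<b_i$. Define
$$L_i=\{x:f(x^*+x)\le E_{b_i}/\beta_{b_i-1}\},\qquad D_i=\frac\varepsilon{r_i}L_i,\qquad K_i=(D_i\cap\Lambda_0\mathbb B)+h\mathbb B .$$
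These sets are closed and convex, and they contain $0$. They decrease with $i$ by Lemma 2.1.

Since $h\mathbb B\subset K_i\subset(\Lambda_0+1)\mathbb B$, the indices split into at most $\Lambda\ln(2/s)$ intervals $[i_0,i_1]$ with $\operatorname{vol}K_{i_0}\le2^n\operatorname{vol}K_{i_1}$. Fix such an interval. Let $K=K_{i_1}$, let $z$ be its centroid, and put $\Gamma=K-z+h\mathbb B$.

For $i_0<i\le i_1$, apply Theorem 2.1 with $a_0=b_{i-1}$ and $b=b_i$. It provides $y_i=(x_k-x^*)/r_i$, with $k\ge b_{i-1}$, such that $\|y_i\|\le\Lambda_0$ and $y_i\notin D_i+\varepsilon\Gamma$. Lemma 2.1 shows that $x_k-x^*\in L_{i-1}$. By (3.1),
$$y_i\in\frac{h\varepsilon^4}{\Lambda_0}D_{i-1},\qquad\text{and in particular}\quad y_i\in K_{i_0}.\tag{3.2}$$

By separation, there is $w_i$ with
$$\sigma_\Gamma(w_i)=1,\qquad\langle w_i,y_i\rangle\ge\sigma_{D_i}(w_i)+\varepsilon .$$
Then $w_i\in(K-z)^\circ$ and $\|w_i\|\le1/h$. Consequently $0\le\sigma_{D_i}(w_i)\le\Lambda_0/h$, and (3.2) gives $\langle w_i,y_j\rangle\le\varepsilon^4$ for $j>i$.

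Multiply each $y_i$ by a factor in $]0,1]$ so that $\langle w_i,y_i\rangle=\varepsilon$. Lemma 3.2, with $K'=K_{i_0}$, yields $i_1-i_0\le C^n\varepsilon^{-n/2}$. Summing over the intervals,
$$N+1\le\Lambda\ln(2/s)\,C^n\varepsilon^{-n/2}.$$
As $\ln\Omega\le\Lambda\ln(2/s)$, the theorem follows. □

The left-hand side of (1.3) is at most $\Lambda(E_k+R^2)$, so Theorem 1.1 i) is proved. Convergence follows by compactness.

**Corollary 3.1.** *If moreover $\beta_k\to+\infty$, then $x_k\to x^*$ and $f(x_k)-\min f=o(1/\beta_{k-1})$.*

*Proof.* By Theorem 3.1 and Lemma 2.2, the sequences $(x_k)$, $(u_k)$ and $(F_k)$ are bounded. Hence $f(x_k)\to0$ and $\nabla f(x_k)\to0$.

Let $x_{k_j}\to\bar x$. After a diagonal extraction, $x_{k_j+k}\to z_k\in S$ and $u_{k_j+k}\to\bar u_k$ for every $k\in\mathbb Z$. The vector $\bar u_k$ is normal to $S$ at $z_k$, and the limit sequences satisfy (2.1) with $\delta=0$. Put $\bar v_k=(z_k-z_{k-1})/h$ and $\bar E_k=\frac12\|\bar v_k\|^2+\frac c2\|z_k\|^2$. As in Lemma 2.1,
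$$\bar E_{k+1}-\bar E_k+\alpha h\|\bar v_{k+1}\|^2\le\langle\bar u_{k+1},z_k-z_{k+1}\rangle\le0 .$$
Since $(\bar E_k)$ is bounded, $\bar v_k\to0$ as $k\to\pm\infty$. By (2.1), at every cluster point $z$ of $(z_k)$ as $k\to\pm\infty$, the vector $-cz$ is normal to $S$. This means that $z=x^*$.

So the monotone sequence $(\bar E_k)$ has equal limits at both ends. Hence $\bar v_k\equiv0$ and $\bar x=x^*$. Finally, $F_k\le\langle u_k,x_k-x^*\rangle\to0$. □

## 4. AN EXTREMAL EXAMPLE

We construct in turn a long chain of points on a sphere, an expanding polygon that zigzags across a cone over this chain, and a function for which the iterates follow the polygon.

**Lemma 4.1.** *There is an absolute $\eta_0>0$ such that, for every integer $p\ge1$ and $0<\phi\le\eta_0$, there are $T\ge(\eta_0/\phi)^p$ and unit vectors $\zeta_0,\dots,\zeta_T\in\mathbb R^{p+1}$ with*
$$\|\zeta_{i+1}-\zeta_i\|=\phi,\qquad\|\zeta_i-\zeta_j\|\ge\phi\quad(i\ne j),\qquad\langle\zeta_i,\zeta_j\rangle\ge\tfrac12 .$$

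*Proof.* We first find a polygonal line in the ball of radius $1/2$ of $\mathbb R^p$, with $L\ge(C\phi)^{-p}$ edges, whose nonconsecutive edges are at distance greater than $\phi$. For $p=1,2$, run row by row through a grid of mesh $2\phi$.

Let $p\ge3$. Let $M$ be a large absolute integer and $\varrho=1/(3M\phi)$. We may suppose that $\varrho\ge4$. A maximal $1$-separated subset of the ball of radius $\varrho$ has at least $\varrho^p$ points. Joining points at distance at most $2$ gives a connected graph with degrees less than $5^p$. A tour of a spanning tree gives a sequence $a_0,\dots,a_L$ with $L\ge\varrho^p$ and steps of length at most $2$, in which each point occurs at most $5^p$ times.

Perturb the $a_j$ by independent vectors, uniformly distributed in the unit ball, and join consecutive points. The edges have length at most $4$. For $|i-j|\ge2$, consider the event that edges $i$ and $j$ are at distance at most $1/M$. If it occurs, two points of these edges with parameters in $\{0,1/M,\dots,1\}$ are at distance at most $5/M$. For fixed parameters, one perturbation has coefficient at least $1/2$. Conditioning on the others shows that the event has probability at most $(M+1)^2(10/M)^p$.

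The event is possible only if $\|a_i-a_j\|\le7$, which leaves at most $75^p$ values of $j$ for each $i$. So each possible event shares variables with at most $6\cdot75^p$ others. The Lovász local lemma [19] states that events of probability at most $\pi_0$, each independent of all but $\Delta$ others, can all be avoided if $e\pi_0(\Delta+1)\le1$. For a large absolute $M$, this condition holds for all $p\ge3$. Scaling by $M\phi$ gives the required line.

Lift the line to the sphere by $x\mapsto(x,\sqrt{1-\|x\|^2})$. Distances do not decrease, and all inner products are at least $1/2$. Parametrize the lifted curve $\gamma$ by $[0,L]$, with one unit per edge. Set $\theta_0=0$, and let $\theta_{i+1}$ be the largest $\theta$ with $\|\gamma(\theta)-\gamma(\theta_i)\|\le\phi$. Then $\theta_{i+1}\le\theta_i+2$. The points $\zeta_i=\gamma(\theta_i)$, for $0\le i<L/2$, have the required properties. □

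**Lemma 4.2.** *There is an absolute $\psi_0>0$ with the following property. Let $n\ge2$, $0<\psi\le\psi_0$, $a\in[1,3]$ and $b\in[0,3]$. There exist $N\ge(\psi_0/\psi)^{n/2}$, points $X_0,\dots,X_{N+1}\in\mathbb R^n$ and numbers $H_i$ with*
$$H_0=1,\qquad2H_i\le H_{i+1}\le CH_i,\qquad H_i\le\|X_i\|\le2H_i,$$
*such that the vectors $U_i=aX_i-bX_{i-1}-X_{i+1}$, $1\le i\le N$, satisfy*
$$\langle U_i,X_i\rangle\ge\tfrac14\psi H_i^2,\qquad\langle U_i,X_j\rangle\le-\tfrac14\psi H_iH_j\quad(j>i),\tag{4.1}$$
$$\langle U_i,X_{i-1}\rangle\le-\tfrac12H_{i-1}H_i,\qquad\langle U_i,X_j\rangle\le\tfrac1{16}\psi H_i^2\quad(j<i).\tag{4.2}$$

*Proof.* For $n\ge3$, take the chain of Lemma 4.1 with $p=n-2$ and $\phi^2=2\psi$. Extend it by running back and forth, so that $\zeta_{2T-i}=\zeta_i=\zeta_{i+2T}$. Equal points then have indices of equal parity. For $n=2$, take $T=1$ and $\zeta_i=1\in\mathbb R$.

In both cases $\langle\zeta_i,\zeta_{i+1}\rangle\ge1-\psi$. Moreover, if $j-i$ is positive and even and $\lfloor i/T\rfloor=\lfloor j/T\rfloor$, then
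$$\langle\zeta_l,\zeta_j\rangle\le1-\psi\qquad(l=i-1,i,i+1).\tag{4.3}$$

Put $\eta=10^{-4}$ and $N+1=T\lfloor\eta/\psi\rfloor$. For small $\psi_0\le\eta$, we have $N\ge(\psi_0/\psi)^{n/2}$. For $0\le i\le N+1$, set
$$t_i=(1-\eta)(1-\psi)^{\lfloor i/T\rfloor}\in[1-2\eta,1-\eta],\qquad X_i=H_i\big(1,(-1)^it_i\zeta_i\big).$$
Then $U_i=(-Z_i,(-1)^iV_i)$, where
$$Z_i=H_{i+1}-aH_i+bH_{i-1},\qquad V_i=t_{i+1}H_{i+1}\zeta_{i+1}+at_iH_i\zeta_i+bt_{i-1}H_{i-1}\zeta_{i-1}.$$
Let $\Sigma_i$ be the sum of the three coefficients in $V_i$. Starting from $H_0=1$ and $H_1=1/\eta$, define $H_{i+1}$ by
$$Z_i=(1-\psi)t_i\Sigma_i+\tfrac12\psi at_i^2H_i .$$
Explicitly,
$$\big[1-(1-\psi)t_it_{i+1}\big]H_{i+1}=a\big(1+(1-\tfrac\psi2)t_i^2\big)H_i-b\big[1-(1-\psi)t_it_{i-1}\big]H_{i-1}.$$
Both square brackets lie in $[\eta,5\eta]$. By induction, the right-hand side lies in $[H_i,6H_i]$. Hence
$$\frac1{5\eta}\le\frac{H_{i+1}}{H_i}\le\frac6\eta,\qquad\Sigma_i\le\frac{7H_i}\eta,\qquad Z_i\ge\frac{H_i}2 .$$

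The four inequalities come from the identity
$$\langle U_i,X_j\rangle=H_j\big((-1)^{i+j}t_j\langle V_i,\zeta_j\rangle-Z_i\big).$$
For $j=i$, use $\langle V_i,\zeta_i\rangle\ge(1-\psi)\Sigma_i+\psi at_iH_i$.

For $j>i$, the first term in the parentheses is at most $(1-\psi)t_i\Sigma_i$. Indeed, it is negative when $j-i$ is odd. When $j-i$ is even, either (4.3) holds or $t_j\le(1-\psi)t_i$. Since $at_i^2\ge1/2$, this proves (4.1).

For $j<i$ with $i-j$ odd, we have $\langle U_i,X_j\rangle\le-H_jZ_i$. For $i-j\ge2$ even, the inequality $t_i\ge(1-\psi)^{i-j}t_j$ gives
$$\langle U_i,X_j\rangle\le H_j\Sigma_i\big(t_j-(1-\psi)t_i\big)\le\frac7\eta(5\eta)^{i-j}(i-j+1)\psi H_i^2\le525\,\eta\,\psi H_i^2 .$$
This proves (4.2). □

**Theorem 4.1.** *There is $\Lambda=\Lambda(\alpha,c,\delta)$ such that the following holds whenever $n\ge2$, $1<\ell\le2$ and $Q\ge\Lambda$. There exist a convex $C^\infty$ function $f$ on $\mathbb R^n$ with $1$-Lipschitz gradient and $\min f=f(0)=0$, a time scale $\beta_k=\beta_0\ell^k$ with $\beta_0\ge1$, initial points with $0<R\le\Lambda$, and integers $1\le m\le\Lambda/h$ and $N\ge(Q/\Lambda)^{n/2}$, such that*
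$$\|x_{mi}\|\ge2^{i-1}\qquad(0\le i\le N+1),$$
*and*
$$\sup_k\|x_k\|^2\ge e^NR^2,\qquad\sup_k\beta_{k-1}f(x_k)\ge e^NR^2 .$$

*Proof.* Here $\tau=\ell-1$. Write
$$(\mathcal Px)_k=(1+\alpha h+ch^2)x_k-(2+\alpha h)x_{k-1}+x_{k-2},$$
and call a sequence *free* if $\mathcal Px=0$. We first construct a solution of
$$(\mathcal Px)_k\in-\ell^k\partial g(x_k),\qquad g(x)=\sum_{i=1}^N\mu_i\ell^{-mi}\langle\nu_i,x-X_i\rangle^+,\tag{4.4}$$
for $2\le k\le m(N+1)$, with suitable $\mu_i>0$ and unit vectors $\nu_i$. Each step of (4.4) is a proximal step, so the solution is determined by $x_0,x_1$.

*Step 1: free motion.* Let $m$ be the largest integer with
$$2m(\alpha h+ch^2)+4m^2ch^2\le\tfrac12 .$$
For large $Q$, the step $h\le1/(\alpha Q)$ is small. Hence $1/\Lambda\le mh\le\Lambda$ and $\tau m\ge Q/\Lambda$.

A free sequence satisfies $z_{j+1}-z_j=d(z_j-z_{j-1}-ch^2z_j)$. Let $G$ and $J$ be the scalar free sequences with $(G_{-1},G_0)=(-1,0)$ and $(J_{-1},J_0)=(1,1)$. Using $1-d\le\alpha h+ch^2$, induction gives, for $1\le j\le2m$,
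$$\tfrac12\le G_j-G_{j-1}\le1,\qquad-\tfrac1{4m}\le J_j-J_{j-1}\le0,\qquad\tfrac12\le J_j\le1.\tag{4.5}$$
Put $\varphi_1(j)=G_j/G_m$ and $\varphi_0(j)=J_j-J_m\varphi_1(j)$. Every free sequence equals $\varphi_0z_0+\varphi_1z_m$.

On $[0,2m]$, the increments of $\varphi_1$ and of $-\varphi_0$ lie in $[\frac1{4m},\frac3m]$. On $[0,m]$, both $\varphi_0$ and $\varphi_1$ take values in $[0,1]$, and $\varphi_0+\varphi_1\ge1/2$. We can thus apply Lemma 4.2 with
$$a=\varphi_1(2m)\in[1,3],\qquad b=-\varphi_0(2m)\in[0,3],\qquad\psi=\frac{C_1}{\eta_1\tau m}.$$
Here $\eta_1$ is a small absolute constant, and $C_1$ is the absolute constant found in Step 2. Neither depends on $\psi$. For large $Q$, we have $\psi\le\psi_0$ and $N\ge(\tau m/C)^{n/2}\ge\tau m/C$.

*Step 2: one reflection.* We construct $x_k$ on the intervals $[mi,m(i+1)]$, $0\le i\le N$, successively. On each interval we obtain an integer $1\le\kappa_i\le m/2$ and a point $X_i'$ such that
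$$x_{mi+k}=\varphi_0(k)X_i'+\varphi_1(k)X_{i+1}\qquad(\kappa_i-1\le k\le m),\tag{4.6}$$
$$\|X_i'-X_i\|\le\eta_1\psi H_i,\qquad\|x_{mi+k}-X_i\|\le\eta_1\psi H_i\quad(0\le k<\kappa_i).\tag{4.7}$$
For $i=0$, take $\kappa_0=1$ and $X_0'=X_0$.

Let $i\ge1$, and temporarily count time from $mi$. The free continuation of the preceding piece is
$$\bar x_k=\varphi_0(m+k)X_{i-1}'+\varphi_1(m+k)X_i .$$
Put
$$\tilde U_i=\bar x_m-X_{i+1}=U_i-b(X_{i-1}'-X_{i-1}).$$
For small $\eta_1$, inequalities (4.1), (4.2) and (4.7) give $\|\tilde U_i\|\le CH_i$ and
$$\langle\tilde U_i,X_i\rangle\ge\tfrac15\psi H_i^2,\qquad\langle\tilde U_i,X_{i+1}\rangle<0,\qquad\langle\tilde U_i,X_{i-1}'\rangle\le-H_i^2/C.\tag{4.8}$$
Set $\nu_i=\tilde U_i/\|\tilde U_i\|$, $o=\langle\nu_i,X_i\rangle>0$ and $\omega=H_i/m$. The bounds on the increments of $\varphi_0$ and $\varphi_1$ yield
$$\langle\nu_i,\bar x_k\rangle-o\ge k\omega/C,\qquad\|\bar x_k-X_i\|\le Ck\omega\qquad(0\le k\le m).\tag{4.9}$$

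Continue by (4.4), keeping only the $i$-th term of $g$, with a coefficient $\mu$ to be chosen in place of $\mu_i$. Writing $z_k=\langle\nu_i,x_k\rangle$, we have
$$x_k=\bar x_k-\nu_i\sum_{j=1}^kw_jG_{k-j+1},\qquad0\le w_j\le\mu\ell^j,\tag{4.10}$$
where $w_j=\mu\ell^j$ if $z_j>o$ and $w_j=0$ if $z_j<o$. We consider only $\mu\ge\underline\mu:=\eta_2\tau\omega$, where $\eta_2$ is a small absolute constant.

Let $\kappa$ be the first $k\ge1$ with $z_k\le o$. For $1\le k\le m$ with $k<\kappa$, the inequality $\ell^j\ge\tau j$ and (4.5) give
$$0<z_k-o\le Ck\omega-\mu\tau k^3/12 .$$
Hence $\kappa\le C/(\tau\sqrt{\eta_2})$. This is at most $m/2$ when $Q$ is large.

Since $z_\kappa\le o\le z_{\kappa-1}$, the free continuation after time $\kappa$ has normal component
$$z_\kappa J_j+(z_\kappa-z_{\kappa-1})G_j\le\max\{z_\kappa,0\}\le o\qquad(0\le j\le m).$$
By uniqueness, it is the actual continuation. Thus $w_k=0$ for $\kappa<k\le m$. With $P_k=w_1+\dots+w_k$, it follows that
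$$\langle\nu_i,\bar x_m\rangle-z_m\ge mP_\kappa/4.\tag{4.11}$$

We now choose $\mu$ so that $x_m=X_{i+1}$. For very large $\mu$, we have $\kappa=1$ and $z_1=z_0=o$. Then
$$z_m=oJ_{m-1}>0>\langle\nu_i,X_{i+1}\rangle .$$
For $\mu=\underline\mu$, the inequality $z_\kappa\le o$ gives
$$\frac{\kappa\omega}C\le\sum_{j=1}^\kappa w_j(\kappa-j+1)=\sum_{k=1}^\kappa P_k.\tag{4.12}$$
The right-hand side is at most $\underline\mu\kappa^2e^{\tau\kappa}$, so $\tau\kappa e^{\tau\kappa}\ge1/(C\eta_2)$. Thus $\tau\kappa$ is as large as we wish when $\eta_2$ is small.

On the other hand, $P_{k+1}\ge\ell P_k$ for $k+1<\kappa$, so the right-hand side of (4.12) is also at most $3P_\kappa/\tau$. Therefore $mP_\kappa\ge\tau\kappa H_i/C$. Fix $\eta_2$ so that this exceeds $4\|\tilde U_i\|$. Then (4.11) gives $z_m<\langle\nu_i,X_{i+1}\rangle$ for $\mu=\underline\mu$.

Proximal steps depend continuously on $\mu$. Hence some $\mu_i\ge\underline\mu$ gives $z_m=\langle\nu_i,X_{i+1}\rangle$. Since $x_m-X_{i+1}$ is parallel to $\nu_i$, we obtain $x_m=X_{i+1}$.

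For this choice, put $\kappa_i=\kappa\le C/\tau$. By (4.11), $P_\kappa\le C\omega$. By (4.9) and (4.10), $\|x_k-X_i\|\le C\kappa\omega$ for $0\le k\le\kappa$. From time $\kappa-1$ on, the motion agrees with a free sequence, which defines $X_i'$ in (4.6). Moreover,
$$\varphi_0(\kappa)(X_i'-X_i)=x_\kappa-X_i+\big(1-\varphi_0(\kappa)\big)X_i-\varphi_1(\kappa)X_{i+1},$$
and $\varphi_0(\kappa)\ge1/8$. So both quantities in (4.7) are at most $C_1H_i/(\tau m)$, with $C_1$ absolute. By the definition of $\psi$, the induction is complete.

*Step 3: the terms of $g$ do not interfere.* Return to the original time index. We claim that
$$\langle\tilde U_i,x_k\rangle\le\langle\tilde U_i,X_i\rangle\qquad\text{for }k\in[mj,m(j+1)],\quad j\ne i.\tag{4.13}$$
By (4.6) and (4.7), $x_k$ is within $\eta_1\psi H_j$ of a point $\sigma X_j+\sigma'X_{j+1}$, where $\sigma,\sigma'\in[0,1]$ and $\sigma+\sigma'\ge1/2$.

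- If $j>i$, then (4.1) gives $\langle\tilde U_i,x_k\rangle\le(-\frac18+C\eta_1)\psi H_iH_j<0$.
- If $j\le i-2$, then (4.2) gives $\langle\tilde U_i,x_k\rangle\le(\frac18+C\eta_1)\psi H_i^2<\frac15\psi H_i^2$.
- If $j=i-1$, the points described by (4.6) satisfy (4.13) by (4.8). The remaining points are close to $X_{i-1}$ by (4.7), and (4.2) gives $\langle\tilde U_i,x_k\rangle<0$.

Together with (4.8), this proves (4.13). So zero is a subgradient of every term omitted in Step 2, and the constructed sequence solves (4.4). It satisfies $x_{mi}=X_i$. Also $g(x_1)=0$ by (4.13), and $g(0)=0$ by (4.8).

*Step 4: smoothness and Hessian damping.* Replace $t\mapsto t^+$ in $g$ by a shifted mollification that vanishes on $]-\infty,0]$. The resulting function $\tilde g\ge0$ is convex and $C^\infty$, with bounded first and second derivatives. It vanishes at $0$ and $x_1$, and it can be made uniformly close to $g$. Put
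$$f=\frac{\ell}{s\beta_0}\,\tilde g,\qquad\beta_k=\beta_0\ell^k .$$
As $\beta_0\to+\infty$, the term $\delta h\nabla f$ tends uniformly to zero, and the coefficient of $\tilde g$ in $\lambda_kf$ tends to $d\ell^{k+1}$.

Proximal maps are nonexpansive. They depend continuously on the step, and on the function for uniform convergence. Choose first the mollification and then any sufficiently large $\beta_0$. The first $m(N+1)$ iterates of (IPATTH), started at the same $x_0,x_1$, are then within $1/2$ of those constructed above, and $\nabla f$ is $1$-Lipschitz. Hence $\|x_{mi}\|\ge2^{i-1}$.

We have $x^*=0$, $f(x_1)=0$, $\nabla f(x_1)=0$, $1\le\|x_0\|\le2$ and $\|x_1-x_0\|\le C/m$. Thus $0<R\le\Lambda$. Finally, $\|x_{m(N+1)}\|^2\ge4^N$, and (2.2) gives
$$\frac c2\,4^N-R^2\le E_{m(N+1)}-E_1\le\tau m(N+1)\sup_kF_k\le CN^2\sup_kF_k .$$
Since $N$ is large when $Q$ is, both suprema in the statement are at least $e^NR^2$. □

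This proves Theorem 1.1 ii) for $\ell\le2$. For $\ell>2$, use the time scale of ratio $2$, which satisfies $(\mathbf H_\ell)$ and gives the same $Q$.

## 5. PARTICULAR CASES

In this section, $\Lambda$ is the constant of Theorem 1.1.

### 5.1. Case of a large dimension

When $n\ge\ln\ln(2/s)$, we have $(\ln^2(2/s))^{2/n}\le e^4$. The logarithmic factor in Theorem 1.1 is then absorbed by the constant.

**Proposition 5.1.** *If $Q\ge\Lambda$ and $n\ge\max\{2,\ln\ln(2/s)\}$, then*
$$Q/\Lambda\le\big(\ln\mathcal A_n(s,\ell)\big)^{2/n}\le e^4\Lambda Q .$$

In particular, for fixed $s$ and $\ell$ with $Q>\Lambda$, we have $\mathcal A_n=\exp(\exp(\Theta(n)))$. For such parameters, no finite constant makes (1.3) true on an infinite-dimensional Hilbert space.

### 5.2. Case of a small step

For fixed $\ell$, the quantity $Q$ is a constant multiple of $s^{-1/2}$. Theorem 1.1 then determines the exponent exactly.

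**Proposition 5.2.** *For fixed $n\ge2$ and $1<\ell\le+\infty$,*
$$\lim_{s\to0}\frac{\ln\ln\mathcal A_n(s,\ell)}{\ln(1/s)}=\frac n4 .$$

Thus, on this scale, any fixed bound $\ell>1$ on the ratios allows the same overshoot as unrestricted growth.

### 5.3. Case $\beta_k=e^{\gamma k^r}$

For this family, [7, Proposition 4.2] gives convergence to $x^*$ when $0<r<1$. When $r=1$, it gives the rate of the values for $\gamma<\ln(1+\alpha\sqrt s)$. On $\mathbb R^n$, Corollary 3.1 removes these restrictions.

**Proposition 5.3.** *Let $f$ satisfy $(\mathbf H_f)$, and let $\beta_k=e^{\gamma k^r}$ with $\gamma,r>0$. For all $\alpha,c>0$, $\delta\ge0$ and $0<s\le1$, the iterates of (IPATTH) converge to $x^*$, and*
$$f(x_{k+1})-\min f=o\big(e^{-\gamma k^r}\big).$$

This asymptotic statement can hide a very long unstable phase. Let $r=1$ and $\gamma\le\ln2$, and suppose that $Q=(e^\gamma-1)/(\alpha\sqrt s)$ is large. In Theorem 4.1 we may take $\beta_0=e^{\gamma k_0}$ with $k_0$ large, which amounts to starting this time scale at the index $k_0$. The iterates then grow geometrically over at least $(Q/\Lambda)^{n/2}$ blocks of $\mathcal O(s^{-1/2})$ steps before they converge.
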